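# The Resolution of Corrupted Data: Sampling Is Quadratically More Accurate than Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Diffusion learns to generate from images with missing pixels, on the premise that learning a distribution can be easier than restoring its samples. We determine by how much. Suppose each pixel is deleted with probability $p$, and the law of each pixel given the others has a density bounded below. Every restoration method then has root mean squared error of order at least $\sqrt p$. We prove that the corrupted data determine the distribution up to Wasserstein error of order $p$, and that the Fixed Mask Sampler attains this order. At every such distribution, doing better takes exponentially many samples. Our main tool is a coupling: however the missing pixels are filled in, the result is within $O(p)$, in every pixel, of an exact sample from the clean distribution. For strongly log-concave distributions, the quadratic gain extends to general linear corruptions up to a logarithm. For the standard Gaussian the error is at most $2\sin(\pi p/4)$, which is attained at $p=1/2$. Under block inpainting the Fixed Mask Sampler loses the gain, and a second mask recovers it.

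## 1 Introduction

Daras et al. [1] showed that a diffusion model can be trained on corrupted images alone. They distinguish *restoration*, which recovers a given image, from *sampling*, which only has to get the distribution right. Yet their Fixed Mask Sampler ends with a restoration step: it generates the visible pixels of an image and fills in the rest by their conditional mean. They report that it works unexpectedly well and that a more elaborate sampler adds little.

This raises a quantitative question. *How much more accurately do corrupted data determine the distribution than the individual images, and does the Fixed Mask Sampler achieve that accuracy?* We show that the sampling error is of the order of the square of the restoration error.

**Prior work on learning from corrupted data.** AmbientGAN [2] proves that random inpainting identifies the clean distribution, with a sample bound that is exponential in the dimension. DiffEM [3] provably fits the law of the corrupted data, and transfers the guarantee to clean data under an assumed identifiability inequality. Park et al. [4] average scores over masks, and compare their sampler with its infinite-mask limit rather than with the clean distribution. Quantitative Cramér–Wold theorems [5] use one-dimensional projections and deteriorate with the dimension. To our knowledge, the best dimension-free bound previously available in our setting was of the order of the restoration error.

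**Prior work on the law of a restored image.** Freirich, Michaeli and Meir [6] show that the distortion-perception tradeoff is governed by the Wasserstein distance between the clean distribution and the law of the conditional mean. They bound this distance by the restoration error and compute it for jointly Gaussian models. For smooth densities under small additive Gaussian noise, it is known to be quadratically smaller [7]. That result expands in the size of the perturbation. Such an expansion is unavailable for inpainting, where each missing pixel changes by a constant.

**Our contributions.**

- For random inpainting, we couple any completion of a corrupted image with an exact clean sample, so that each pixel moves by at most $p$ in conditional quantile. This holds for every distribution.
- We prove a matching lower bound at every distribution whose pixels remain uncertain given the others. So, under the density condition above, the Fixed Mask Sampler has the optimal order of error.
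- We extend the gain to general linear corruptions of strongly log-concave distributions, including compressed sensing.
- We show that the Fixed Mask Sampler is quadratically suboptimal for block inpainting, and we give a sampler with two masks that closes the gap.

The proofs build on three classical ideas: sequential couplings [8], random codes that are invisible through a channel [9], and the entropy flow method of Otto and Villani [10].

## 2 Background

Let $X\sim p_0$ be an image in $\mathbb R^n$, and let $A$ be an independent corruption matrix. When $A$ is a mask, $M\subseteq[n]$ denotes the set of missing pixels. In *random inpainting at rate $p$*, each pixel belongs to $M$ independently with probability $p$.

Ambient Diffusion corrupts $A$ further to $\tilde A$ and learns $\mathbb E[X\mid \tilde A(X+\sigma_t\eta),\tilde A]$, where $\eta\sim\mathcal N(0,I)$. For random inpainting, $\tilde A$ has rate $\tilde p=p+\delta(1-p)$, and $\delta>0$ can be arbitrarily small.

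We measure error by the per-pixel Wasserstein distances
$$d_r(\mu,\nu)=\inf\Big(\mathbb E\,\tfrac1n\sum_j|X_j-X'_j|^r\Big)^{1/r},$$
where the infimum is over couplings of $X\sim\mu$ and $X'\sim\nu$. Thus $d_1\le d_2=W_2/\sqrt n$.

Write $\mathrm{corrupt}(\nu)$ for the law of $(A,AX')$ when $X'\sim\nu$ is independent of $A$. We call $\nu$ **$\xi$-consistent** if
$$\mathrm{TV}\big(\mathrm{corrupt}(\nu),\mathrm{corrupt}(p_0)\big)\le\xi .$$
Telling such a $\nu$ from $p_0$ takes $\Omega(1/\xi)$ corrupted samples.

Let $\pi_j(\cdot\mid X_{-j})$ be the law of $X_j$ given the other pixels. We call $p_0$ **$c$-regular** if it is supported on $[0,1]^n$ and, for every $j$, almost surely $\pi_j(\cdot\mid X_{-j})\ge c\cdot\mathrm{Unif}[0,1]$ as measures. No decay of correlations is required. Examples include bounded-degree Markov random fields with bounded potentials, at any temperature. Every distribution on $[0,1]^n$ becomes $c$-regular if each pixel is independently replaced by a uniform value with probability $c$.

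## 3 Method

We study two questions:

1. How far from $p_0$ can a $\xi$-consistent distribution be, when $\xi$ is as small as $e^{-\Omega(n)}$?
2. Can a sampler that uses only the Ambient Diffusion denoiser come that close to $p_0$?

### 3.1 Coupling

A **completion** is any random vector $\hat X$ with $\hat X_j=X_j$ for all $j\notin M$. Its other entries may depend on $X$, $M$ and further randomness in any way.

Consider first a single uniform pixel that is set to zero when missing. Compared with its original value, it has a constant error with probability $p$, so its root mean squared error is of order $\sqrt p$. But a sampler may be compared with *any* uniform variable. The monotone coupling of $(1-p)\mathrm{Unif}[0,1]+p\delta_0$ with $\mathrm{Unif}[0,1]$ moves every point by at most $p$.

In high dimension the pixels are dependent, and the filled-in values may depend on the whole image. We handle both problems by sweeping through the pixels once and building a new image $G$. At pixel $j$ we condition on the *new* values of the earlier pixels, and on the *original* values and mask of the later ones. This information is independent of whether pixel $j$ is missing, so the one-pixel argument applies.

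### 3.2 Sampling

**Fixed mask sampling.** With an exact denoiser and no discretization error, the Fixed Mask Sampler outputs $\mathbb E[X\mid\tilde AX,\tilde A]$ for a fresh $X\sim p_0$ [1, Appendix E.3]. We take this as its definition. The output is a completion for the mask $\tilde A$.

**Sampling with two masks.** For block masks, the rest of the mask reveals whether a pixel is missing, and the sweep fails. In this case we draw two independent missing sets $M,M'$ from the mask distribution of the denoiser.

1. Run the Fixed Mask Sampler with $M$.
2. Resample the pixels in $M\setminus M'$ from their law under $p_0$ given the pixels outside $M\cup M'$.

The second step involves only the marginal of $p_0$ outside $M'$. The denoiser for $M'$ gives the score of this marginal as $\sigma_t\to0$, so the step can be run by Langevin dynamics.

## 4 Theory

The proofs are in Appendix A.

### 4.1 Random inpainting

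**Theorem 4.1.** *Let $p_0$ be any distribution on $\mathbb R^n$, and let $\hat X$ be any completion under random inpainting at rate $p$. On an enlarged probability space there is $G\sim p_0$ such that, for every $j$:*

1. *the hybrid image $(G_{<j},X_{\ge j})$ has law $p_0$;*
2. *almost surely, the open interval between $\hat X_j$ and $G_j$ has mass at most $p$ under $\pi_j(\cdot\mid G_{<j},X_{>j})$.*

*In particular, if $p_0$ is $c$-regular and $\hat X\in[0,1]^n$, then $\|\hat X-G\|_\infty\le p/c$ almost surely.*

The one-pixel example shows that the constant cannot be improved. The lower bound holds for every mask distribution.

**Theorem 4.2.** *Let $\omega,\kappa>0$, and suppose that $|\mathbb E[e^{\mathrm i\omega X_j}\mid X_{-j}]|\le1-\kappa$ almost surely for every $j$. Suppose that $\Pr(|M|<k)\le\zeta$ for some $k>0$. Put*
$$t=\kappa k/600,\qquad \xi=2\zeta+6e^{-t^2/n}.$$
*If $\xi\le1/5$, there is a $\xi$-consistent $\nu$ with*
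$$d_1(\nu,p_0)\ge \frac{t}{4\omega n}.$$
*Moreover, $\nu$ has a density with respect to $p_0$ that changes by at most a factor $3$ when one pixel changes.*

Together these answer both questions.

**Corollary 4.3.** *There is a universal $b>0$ with the following property. Let $p_0$ be $c$-regular, and consider random inpainting at rate $p$ with $\delta\le p$. Suppose $8e^{-bc^2p^2n}\le\xi\le p^2/5$, and let $\mathcal C$ be the set of $\xi$-consistent distributions on $[0,1]^n$. Then:*

1. *Every estimator of $X$ from $(A,AX)$ has per-pixel root mean squared error at least $\sqrt{cp/12}$.*
2. *Every $\nu\in\mathcal C$ satisfies $d_2(\nu,p_0)\le2p/c$. The law of the Fixed Mask Sampler is within $4p/c$ in $d_2$ of every $\nu\in\mathcal C$.*
3. *Some $c/3$-regular $\nu\in\mathcal C$ satisfies $d_2(\nu,p_0)\ge d_1(\nu,p_0)\ge2bcp$.*

By part 3, any learner with $N$ corrupted samples has error at least $bcp$, with probability at least $(1-N\xi)/2$, on one of $p_0$ and $\nu$. This covers every training objective and every sampler.

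**The price of realism.** Let $D^*$ be the minimum per-pixel mean squared error. By [6, Theorem 1], the best estimator whose output has law exactly $p_0$ has mean squared error $D^*+d_2^2(\hat p,p_0)$, where $\hat p$ is the law of the conditional mean. For $c$-regular $p_0$ this is at most $(1+12p/c^3)D^*$, by Theorem 4.1 and part 1. Posterior sampling has mean squared error $2D^*$.

**Binary pixels.** The gain needs a continuum of pixel values. Suppose $p_0$ is supported on $\{0,1\}^n$, with all single-pixel conditional probabilities at least $\kappa/2$. Theorem 4.2 applies with $\omega=\pi$, and $d_2^2=d_1$ on the cube. For large $n$, the unavoidable sampling error is then of order $\sqrt p$, as for restoration.

### 4.2 General linear corruptions

Let $K$ be the orthogonal projection onto $\ker A$, and let $P=I-K$. We say that the corruption has *rate at most $p$* if $\mathbb E K\preceq pI$, where $0<p<1$. For masks, this means that each pixel is missing with probability at most $p$. For $m$ Gaussian measurements, $\mathbb EK=(1-m/n)I$.

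The next theorem says that squared errors in the unobserved directions may be discounted by a factor $p$.

**Theorem 4.4.** *Let $p_0$ be $\alpha$-strongly log-concave, let the corruption have rate at most $p$, and let $\nu$ have a finite second moment. Suppose $a>0$ satisfies*
$$na^2\ge\mathbb E_A\inf\mathbb E\big[\|P(X-X')\|^2+p\,\|K(X-X')\|^2\big],\tag{4.1}$$
*where, for each $A$, the infimum is over couplings of $X\sim p_0$ and $X'\sim\nu$. Then*
$$d_2(\nu,p_0)\le a\Big(6+\sqrt2\,\log_+\frac1{\alpha a^2}\Big).$$
*In particular, let $w^2=\mathbb E_A\,d_2^2(P_\#\nu,P_\#p_0)$ be the discrepancy in the observed directions. For $p\le1/2$,*
$$d_2(\nu,p_0)\le\Big(2w+\frac{3p}{\sqrt\alpha}\Big)\Big(6+3\log\frac1p\Big).\tag{4.2}$$

No regularity is assumed for $\nu$, so it can be the law of any trained generator. For the Gaussian we can remove the logarithm.

**Theorem 4.5.** *Let $p_0=\mathcal N(0,I)$ and $\mathbb EK=pI$. Every $0$-consistent $\nu$ satisfies*
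$$d_2(\nu,p_0)\le2\sin(\pi p/4).$$
*For $p=1/2$ and every even $n$, equality holds for some corruption and some $\nu$.*

Finally, we compare the two samplers of Section 3.2.

**Proposition 4.6.**

1. *Let $p_0=\mathcal N(0,I)$. Split the pixels into $1/p$ equal blocks and delete a random one. The Fixed Mask Sampler has $d_2$ error at least $\sqrt p-(1+\sqrt{2\log(1/p)})/\sqrt n$.*
2. *Let $p_0\propto e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\beta I$. If the masks of the denoiser have rate at most $p$, the sampler with two masks has $d_2$ error at most $\sqrt2\,\beta\alpha^{-3/2}p$.*

For $p_0$ as in part 2, integration by parts gives $|\mathbb E[e^{\mathrm i\omega X_j}\mid X_{-j}]|\le\sqrt\beta/\omega$. So Theorem 4.2 applies with $\omega=2\sqrt\beta$ and $\kappa=1/2$. Whenever the masks delete $\Omega(pn)$ pixels, the data again leave an ambiguity of order $p$.

**Limitations.** The gain is a factor $\sqrt p$, so it matters most for light and moderate corruption. The constant $c$ may be very small for natural images. Our sampler guarantees assume an exact denoiser, and we do not bound the number of samples needed to learn it. Theorem 4.1 holds for every completion, so its rate does not distinguish the conditional mean from cruder ways of filling in pixels. We do not know whether the logarithm in Theorem 4.4 is necessary, or whether the constant in Theorem 4.5 is sharp for $p<1/2$.

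## A Proofs

### A.1 The coupling

*Proof of Theorem 4.1.* Let $B_j$ indicate that pixel $j$ is missing. We construct $G_1,\dots,G_n$ in order, and maintain the following property:
$$(G_{<j},X_{\ge j})\text{ has law }p_0\text{ and is independent of }B_{\ge j}.\tag{A.1}$$
It holds for $j=1$. Assume it for $j$, and put
$$C=(G_{<j},X_{>j},B_{>j}),\qquad \pi=\pi_j(\cdot\mid G_{<j},X_{>j}).$$

The mask bits are independent. So by (A.1), given $C$, the variables $X_j\sim\pi$ and $B_j\sim\mathrm{Ber}(p)$ are independent. Since $\hat X_j=X_j$ when $B_j=0$, the law of $\hat X_j$ given $C$ is $(1-p)\pi+p\rho$ for some probability measure $\rho$. Let $\Gamma$ be the distribution function of this law, and $F$ that of $\pi$. Then $\sup|\Gamma-F|\le p$.

Using fresh randomness, draw $U$ uniformly from $[\Gamma(\hat X_j-),\Gamma(\hat X_j)]$. Given $C$, the variable $U$ is uniform on $[0,1]$. Set $G_j=F^{-1}(U)$, where $F^{-1}$ is the quantile function. Then $(G_j,C)$ has the same law as $(X_j,C)$, which gives (A.1) for $j+1$. After the last step, $G\sim p_0$.

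For the second claim, note that $F(G_j-)\le U\le F(G_j)$. If $\hat X_j<G_j$, then
$$F(G_j-)-F(\hat X_j)\le U-\Gamma(\hat X_j)+p\le p.$$
If $G_j<\hat X_j$, then
$$F(\hat X_j-)-F(G_j)\le\Gamma(\hat X_j-)+p-U\le p.$$
In the regular case, the interval has mass at least $c|\hat X_j-G_j|$. ∎

### A.2 The lower bound

*Proof of Theorem 4.2.* We reweight $p_0$ by an average of random product functions. We use enough of them that the average is nearly constant after masking, but too few for this to hold on the full image.

Integrals over angles are with respect to the uniform probability measure. For $u\in[0,2\pi)^n$, define
$$\lambda(s)=1+\tfrac12\cos s,\qquad\Lambda(u,x)=\prod_j\lambda(u_j-\omega x_j).$$
Given $X$ and $M$, draw $U$ with density $\Lambda(\cdot,X)$. Let $Y=(M,X_{M^c})$. The density of $U$ given $Y$ is $\Lambda(u,Y):=\mathbb E[\Lambda(u,X)\mid Y]$.

**Step 1: concentration.** The angles $U_j-\omega X_j$ are i.i.d. with density $\lambda$. Let $h=\int\lambda\log\lambda$. Pinsker's inequality gives $h\ge1/(2\pi^2)$. Since $k\le n$ and $\kappa\le 1$, we have $nh\ge3t$. The function $\log\lambda$ has range of length $\log3<\sqrt2$, so Hoeffding's inequality gives
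$$\Pr\big(\pm(\log\Lambda(U,X)-nh)>t\big)\le e^{-t^2/n}\tag{A.2}$$
for each sign.

**Step 2: masking lowers the likelihood.** Fix $M$, and let $R=\Lambda(U,Y)/\Lambda(U,X)$. The factors from observed pixels cancel, so
$$R=\prod_{j\in M}\frac{q_j(U_j)}{\lambda(U_j-\omega X_j)}.$$
Here $q_j$ is the density of $U_j$ given $Y$ and $(U_\ell)_{\ell\in M,\ell<j}$. It has the form $q_j(s)=1+\frac12\mathrm{Re}(e^{\mathrm is}\bar z_j)$ with $|z_j|\le1$.

Two densities bounded by $3/2$ satisfy
$$\int\sqrt{fg}=1-\tfrac12\int(\sqrt f-\sqrt g)^2\le1-\tfrac1{12}\int(f-g)^2 .$$
Therefore
$$\int\sqrt{q_j(s)\lambda(s-\omega X_j)}\,ds\le1-\tfrac1{96}|z_j-e^{\mathrm i\omega X_j}|^2.$$

Let $\mathcal F_j$ be generated by $Y$ and $(X_\ell,U_\ell)_{\ell\in M,\ell<j}$. It determines $z_j$ and the earlier factors of $R$. Given $X_{-j}$, the pixel $X_j$ is independent of $U_{-j}$. Hence $|\mathbb E[e^{\mathrm i\omega X_j}\mid\mathcal F_j]|\le1-\kappa$, and
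$$\mathbb E\big[|z_j-e^{\mathrm i\omega X_j}|^2\mid\mathcal F_j\big]\ge1-(1-\kappa)^2\ge\kappa.$$
So each factor of $\sqrt R$ has conditional mean at most $1-\kappa/96$, and $\mathbb E[\sqrt R\mid M]\le e^{-\kappa|M|/96}$. This is at most $e^{-6t}$ when $|M|\ge k$. Markov's inequality gives $\Pr(R>e^{-6t})\le\zeta+e^{-3t}$. With $T=e^{nh-5t}$, we conclude from (A.2) that
$$\Pr(\Lambda(U,Y)>T)\le\zeta+e^{-3t}+e^{-t^2/n}.\tag{A.3}$$

**Step 3: the random code.** Let $L=\lceil e^{nh-3t}\rceil\le2e^{nh-3t}$. Draw $u^1,\dots,u^L$ independently and uniformly, and put $\bar\Lambda(\cdot)=\frac1L\sum_\ell\Lambda(u^\ell,\cdot)$. Define
$$\Delta_1=\mathbb E_Y|\bar\Lambda(Y)-1|,\qquad
\Delta_2=\frac1L\sum_\ell\int\Lambda(u^\ell,x)\,\mathbf 1\{\log\Lambda(u^\ell,x)<nh-t\}\,p_0(dx).$$

To bound $\Delta_1$, split each $\Lambda(u^\ell,Y)$ according to whether it exceeds $T$. For fixed $Y$, the average of the small parts has variance at most $T/L\le e^{-2t}$. The average of the large parts has mean absolute deviation at most twice its mean. After averaging over $Y$, that mean is the probability in (A.3). Thus
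$$\mathbb E\Delta_1\le e^{-t}+2\big(\zeta+e^{-3t}+e^{-t^2/n}\big).$$
Also $\mathbb E\Delta_2\le e^{-t^2/n}$ by (A.2). Since $t\le n$, we can fix a code with $\Delta_1+\Delta_2\le\xi$.

Let $Z=\int\bar\Lambda\,dp_0$ and $\nu=\bar\Lambda\,p_0/Z$. Then $|Z-1|\le\Delta_1\le1/5$. The density of $\mathrm{corrupt}(\nu)$ with respect to $\mathrm{corrupt}(p_0)$ is $\bar\Lambda(Y)/Z$. So their total variation distance is at most $\frac12(\Delta_1+|Z-1|)\le\xi$. Changing one pixel changes $\bar\Lambda$ by at most a factor $\max\lambda/\min\lambda=3$.

**Step 4: separation.** Let $f=\log\bar\Lambda$. Since $|\lambda'|\le\lambda$, we have $|f(x)-f(x')|\le\omega\|x-x'\|_1$.

If $f(x)<2t-1$, then $\log\Lambda(u^\ell,x)\le f(x)+\log L<nh-t$ for all $\ell$. Hence
$$\nu(f<2t-1)\le\Delta_2/Z\le1/4.$$
The assumption $\xi\le1/5$ implies $e^{-t}\le1/30$. So $t\ge2$, and
$$p_0(f>t)\le Ze^{-t}\le1/4.$$
Under any coupling, therefore, $\|X-X'\|_1\ge(t-1)/\omega\ge t/(2\omega)$ with probability at least $1/2$. ∎

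*Proof of Corollary 4.3.* Regularity gives $\mathrm{Var}(X_j\mid X_{-j})\ge c/12$. Each pixel is missing with probability $p$, which proves part 1.

For part 2, let $\nu\in\mathcal C$. Given $A$, couple $X\sim p_0$ and $X'\sim\nu$ so as to maximize the probability that $AX=AX'$. Overall, this event fails with probability at most $\xi$. Define $\hat X=X'$ on the event and $\hat X=X$ otherwise. This is a completion, so Theorem 4.1 gives
$$d_2^2(\nu,p_0)\le p^2/c^2+\xi\le4p^2/c^2.$$
By the same theorem, the Fixed Mask Sampler is within $\tilde p/c\le2p/c$ of $p_0$. The triangle inequality completes part 2.

For part 3, apply Theorem 4.2 with $\omega=2\pi$, $\kappa=c$, $k=pn/2$ and the Chernoff bound $\zeta=e^{-pn/8}$. The resulting $\nu$ is $c/3$-regular and $8e^{-(cp/1200)^2n}$-consistent. It satisfies $d_1(\nu,p_0)\ge cp/(9600\pi)$. So $b=1200^{-2}$ suffices. ∎

### A.3 General linear corruptions

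Write $\mathcal I(\nu\|\mu)=\int\|\nabla\log(d\nu/d\mu)\|^2d\nu$ and $\mu_\tau=\mu*\mathcal N(0,\tau I)$. We use the following standard facts about measures with finite second moments.

- **(F1)** If $\mu$ has a smooth positive log-concave density, then $\mathrm{KL}(\nu\|\mu)\le W_2(\nu,\mu)\sqrt{\mathcal I(\nu\|\mu)}$. This is the HWI inequality [10].
- **(F2)** If $\mu$ is $\alpha$-strongly log-concave, then $W_2^2(\nu,\mu)\le\frac2\alpha\mathrm{KL}(\nu\|\mu)\le\alpha^{-2}\mathcal I(\nu\|\mu)$, and $\mathrm{Var}_\mu f\le\alpha^{-1}\mathbb E_\mu\|\nabla f\|^2$. Marginals and conditionals of $\mu$ are $\alpha$-strongly log-concave, and $\mu_\tau$ is $(\alpha^{-1}+\tau)^{-1}$-strongly log-concave [10, 11].
- **(F3)** For $\tau>0$, $\mathrm{KL}(\nu_\tau\|\mu_\tau)$ is finite, with derivative $-\frac12\mathcal I(\nu_\tau\|\mu_\tau)$ [12].
- **(F4)** Let $\gamma=\mathcal N(0,I)$, and let $\nu^s$ be the law of $e^{-s}X'+\sqrt{1-e^{-2s}}\,\eta$ for $X'\sim\nu$. Then $\frac{d}{ds}\mathrm{KL}(\nu^s\|\gamma)=-\mathcal I(\nu^s\|\gamma)$, and $W_2(\nu^r,\nu^{r'})\le\int_r^{r'}\sqrt{\mathcal I(\nu^s\|\gamma)}\,ds$ [10].
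- **(F5)** A density on $\mathbb R^k$ with Fisher information $J$ has differential entropy at least $\frac k2\log(2\pi ek/J)$ [13].

*Proof of Theorem 4.4.* We may assume that $\nu$ has compact support. Indeed, if we approximate $\nu$ within $\varepsilon$ in $d_2$, then (4.1) holds with $a+\varepsilon$ in place of $a$, and we can let $\varepsilon\to0$. Put
$$\mu=p_0,\qquad H(\tau)=\mathrm{KL}(\nu_\tau\|\mu_\tau),\qquad \mathcal I(\tau)=\mathcal I(\nu_\tau\|\mu_\tau).$$

**Step 1: entropy decays quickly.** Fix $A$, and let $Q=P+pK$. Log-concavity is preserved by the map $x\mapsto Q^{1/2}x$. Applying (F1) after this map gives
$$H(\tau)\le\Big(\inf\mathbb E\langle X-X',Q(X-X')\rangle\Big)^{1/2}\Big(\int\langle g,Q^{-1}g\rangle\,d\nu_\tau\Big)^{1/2},$$
where $g=\nabla\log(\nu_\tau/\mu_\tau)$. We may take the infimum over couplings of $\mu$ and $\nu$, because adding the same noise to both vectors leaves the cost unchanged.

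The field $g$ does not depend on $A$, and $\mathbb EQ^{-1}=\mathbb EP+p^{-1}\mathbb EK\preceq2I$. Averaging over $A$ and using Cauchy–Schwarz, we get
$$H(\tau)^2\le2na^2\,\mathcal I(\tau).\tag{A.4}$$
By (F3), $H'\le-H^2/(4na^2)$. Hence $H(\tau)\le4na^2/\tau$.

**Step 2: transport along the flow.** The Hessian of the log-density of a smoothed measure is $\tau^{-2}$ times the posterior covariance, minus $\tau^{-1}I$. That covariance is bounded for $\nu$ by compact support, and for $\mu$ by (F2). So both scores are globally Lipschitz, uniformly on compact intervals of $\tau>0$.

Let $0<\tau_0\le\tau_1$. Start from an optimal coupling of $\mu_{\tau_1}$ and $\nu_{\tau_1}$, and run both probability flows backwards to time $\tau_0$. In reverse time, their velocities are $\frac12\nabla\log\mu_\tau$ and $\frac12\nabla\log\nu_\tau$. Concavity of $\log\mu_\tau$ gives
$$\langle x'-x,\nabla\log\nu_\tau(x')-\nabla\log\mu_\tau(x)\rangle\le\langle x'-x,g(x')\rangle.$$
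So the $L^2$ distance between the two flows grows at rate at most $\frac12\sqrt{\mathcal I(\tau)}$. By (F3) and (A.4), this rate is at most $\sqrt{2n}\,a\,(-H'/H)$ wherever $H>0$. If $H(\tau_1)>0$, we obtain
$$d_2(\nu_{\tau_0},\mu_{\tau_0})\le d_2(\nu_{\tau_1},\mu_{\tau_1})+\sqrt2\,a\log\frac{H(\tau_0)}{H(\tau_1)}.\tag{A.5}$$

**Step 3: the endpoints.** Take $\tau_0=\min(a^2,1/\alpha)$. Let $\tau_1$ be the first $\tau\ge\tau_0$ with $H(\tau)\le4\alpha na^2$. By Step 1, $\tau_1\le1/\alpha$. So $\mu_{\tau_1}$ is $\alpha/2$-strongly log-concave, and (F2) gives $d_2(\nu_{\tau_1},\mu_{\tau_1})\le4a$.

If $\tau_1=\tau_0$, we do not need (A.5). Otherwise $H(\tau_1)=4\alpha na^2$, and the ratio in (A.5) is at most $1/(\alpha\tau_0)$. Finally, smoothing to time $\tau_0$ moves each of $\mu$ and $\nu$ by at most $a$ in $d_2$. Adding these terms proves the first bound.

**Step 4: proof of (4.2).** Translate so that $\mathbb EX=0$, and write $|Z|=(\mathbb E\|Z\|^2/n)^{1/2}$. By (F2), $|X|\le\alpha^{-1/2}$. Given $A$, choose a coupling that is optimal for $PX$ and $PX'$. Each of $X$ and $X'$, taken separately, is independent of $A$. Therefore
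$$\sqrt{1-p}\,|X'|\le|PX'|\le w+\alpha^{-1/2},\qquad |K(X-X')|\le\sqrt p\,(|X|+|X'|).$$
For $p\le1/2$ we have $w+p(|X|+|X'|)\le2w+3p/\sqrt\alpha$. So (4.1) holds with $a=2w+3p/\sqrt\alpha$. Since $\alpha a^2\ge p^2$, the first bound gives (4.2). ∎

*Proof of Theorem 4.5.* Consistency gives
$$(1-p)\,\mathbb E\|X'\|^2=\mathbb E\|PX'\|^2=(1-p)n.$$
Thus every $\nu^s$ has second moment $n$, and it is also $0$-consistent. Fix $s>0$, let $Z\sim\nu^s$, and write $H=\mathrm{KL}(\nu^s\|\gamma)$ and $\mathcal I=\mathcal I(\nu^s\|\gamma)$. Integration by parts shows that $\mathbb E\|\nabla\log\nu^s(Z)\|^2=n+\mathcal I$.

Fix $A$, and put $k=\operatorname{rank}K$ and $J_K=\mathbb E\|K\nabla\log\nu^s(Z)\|^2$. For almost every $A$, the vector $PZ$ is standard Gaussian on the row space. Let $\mathsf h$ denote differential entropy. The chain rule, (F5) on each fiber, and Jensen's inequality give
$$H=\tfrac k2\log(2\pi e)-\mathsf h(KZ\mid PZ)\le\tfrac k2\log(J_K/k),$$
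where the right side is read as $0$ if $k=0$. The right side is jointly concave in $(k,J_K)$. Since $\mathbb Ek=pn$ and $\mathbb EJ_K=p(n+\mathcal I)$, averaging over $A$ gives
$$\mathcal I\ge n\big(e^{2H/(pn)}-1\big).$$
By (F4) and the substitution $v=2H/(pn)$, the path from $\nu$ to $\gamma$ has $d_2$-length at most
$$\int_0^\infty\sqrt{\mathcal I/n}\;ds\le\frac p2\int_0^\infty\frac{dv}{\sqrt{e^v-1}}=\frac{\pi p}2.$$

For measures with second moment $n$, the quantity $\theta=2\arcsin(d_2/2)$ is the least angle in $L^2$ between coupled samples. It satisfies the triangle inequality, by gluing couplings. Also $\theta/d_2\to1$ as $d_2\to0$. Subdividing the path gives $\theta(\nu,\gamma)\le\pi p/2$, which is the claim.

For equality, let $A$ delete the first or the second half of the image with equal probability. Let $\nu$ be the law of $(\eta',\eta')$, where $\eta'\sim\mathcal N(0,I_{n/2})$. This is a $0$-consistent Gaussian whose covariance has eigenvalues $2$ and $0$, each with multiplicity $n/2$. Hence
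$$d_2^2(\nu,\gamma)=\tfrac12(\sqrt2-1)^2+\tfrac12=4\sin^2(\pi/8).\qquad∎$$

### A.4 Block masks

*Proof of Proposition 4.6.* For part 1, let $f(x)$ be the smallest Euclidean norm of a block of $x$. This function is $1$-Lipschitz, and it vanishes on every output of the Fixed Mask Sampler. Under $p_0$, each block norm is $1$-subgaussian with mean at least $\sqrt{pn}-1$. So $\mathbb Ef(X)\ge\sqrt{pn}-1-\sqrt{2\log(1/p)}$, and this is a lower bound on $W_2$.

For part 2, put $O=(M\cup M')^c$ and $D=M'\setminus M$. Given the masks and $X_{M^c}$, couple $X_M$ optimally with $X'_M\sim p_0(\cdot\mid X_O)$. The output of the sampler has the same law as the vector that equals:

- $X$ outside $M$;
- $X'$ on $M\setminus M'$;
- $\mathbb E[X\mid X_{M^c}]$ on $M\cap M'$.

We bound its expected squared distance to $X$. Each pixel lies in $M\cap M'$ with probability at most $p^2$, and its conditional variance is at most $1/\alpha$. These pixels contribute at most $p^2n/\alpha$.

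For the remaining pixels, fix the masks. The law of $X_M$ given $X_{M^c}$ has score $-\nabla_MV$. Its law given $X_O$ has score $-\mathbb E[\nabla_MV\mid X_M,X_O]$. Apply (F2) first to the law of $X_M$ given $X_O$, and then to the law of $X_D$ given the other pixels:
$$\mathbb E\|X_M-X'_M\|^2\le\alpha^{-2}\,\mathbb E\big\|\nabla_MV-\mathbb E[\nabla_MV\mid X_M,X_O]\big\|^2\le\alpha^{-3}\sum_{j\in M,\ \ell\in D}\mathbb E(\partial_j\partial_\ell V)^2.$$
The masks are independent, so each pair $(j,\ell)$ appears in the sum with probability at most $p^2$. Since $\|\nabla^2V\|_F^2\le\beta^2n$, the squared $d_2$ error is at most
$$p^2\big(\alpha^{-1}+\beta^2\alpha^{-3}\big)\le2p^2\beta^2\alpha^{-3}.\qquad∎$$
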